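# The Exact Rate of Uniform Convergence for the Calibration Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one sample can measure the calibration of every classifier in a class, when nothing is assumed about the data. Gao, Parameswaran and Peng (2017) bounded the gap between their calibration measure and its empirical version by the Rademacher complexity of all thresholded classifiers. That bound can stay constant while the true gap is of order $n^{-1/2}$. In this paper, we define the *witness complexity* of a class. We prove that it determines the worst-case gap up to universal constants, for every class and every sample size, and that no other estimator achieves a better rate. We also obtain a combinatorial condition that is both necessary and sufficient for uniform convergence.

## 1 Introduction

A classifier that outputs probabilities is calibrated if those probabilities agree with the label frequencies among the points that receive them. Calibration is often checked on the data that was used to choose the classifier. Such a check is justified when the empirical measure of calibration converges to the true one uniformly over the hypothesis class.

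For classification error, the VC-dimension decides whether uniform convergence holds and fixes its rate. For calibration, Gao et al. (2017) gave a sufficient condition. Their theorem leaves open whether the condition is necessary, what the correct rate is, and whether another estimator could do better. We answer all three questions.

**Summary of Notation**

- $\mathcal X$ is the feature space, and $z=(x,y)$ is a data point with label $y\in\{0,1\}$.
- $\mathcal F$ is a nonempty class of fuzzy classifiers $f:\mathcal X\to[0,1]$.
- $P$ is the data distribution. As in Gao et al., it is discrete, so measurability is not an issue.
- $D$ denotes both a dataset of $n$ i.i.d. points from $P$ and its empirical measure.
- $Qg$ is the integral of $g$ under a measure $Q$, and the $\sigma_i$ are independent uniform signs.
- The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

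**Complexity Measures for Calibration**

Let $u_{f,t}(x,y)=(y-f(x))\mathbb 1_{f(x)\le t}$. The calibration measure of $f$ under a finite measure $Q$ is
$$c_Q(f)=\sup_{s,t\in\mathbb R}Q(u_{f,t}-u_{f,s}).$$
Thus $c_P(f)$ and $c_D(f)$ are the quantities $c(f)$ and $c_{emp}(f,D)$ of Gao et al. We write $\|c_P-c_D\|=\sup_{f\in\mathcal F}|c_P(f)-c_D(f)|$. Their main theorem shows that, with probability at least $1-\delta$,
$$\|c_P-c_D\|\lesssim \mathbb E R_D(\mathcal H)+\sqrt{\ln(8/\delta)/n}.\tag{1}$$
Here $\mathcal H=\{\mathbb 1_{p_1<f\le p_2}:f\in\mathcal F,\ p_1,p_2\in\mathbb R\}$ and $R_D(\mathcal H)=\frac1n\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_i\sigma_ih(x_i)$.

This bound pays for every interval of every classifier. We pay only for the intervals that attain the calibration measure.

**Definition 1.** Let $Q$ have finite support. A *peak* of $f$ under $Q$ is a maximizer of the *residual curve* $t\mapsto Qu_{f,t}$, and a *valley* is a minimizer. A *witness* is a function $u_{f,t}-u_{f,s}$ with $t$ a peak and $s$ a valley. The set of witnesses of all $f\in\mathcal F$ is denoted by $\mathcal W(Q)$.

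**Definition 2.** A finite list of weights is *admissible* if $0\le a_i\le 1/n$ and $\sum_ia_i\le1$. The *witness complexity* of $\mathcal F$ is
$$W_n=\sup\ \mathbb E_\sigma\sup_{g\in\mathcal W(Q)}\sum_i\sigma_ia_ig(z_i),\qquad Q=\sum_ia_i\delta_{z_i}.$$
The outer supremum is over admissible weights and over points $z_i$, which may repeat. We set $\epsilon_n=W_n+n^{-1/2}$.

We also use a combinatorial parameter that ignores thresholds near $0$ and $1$.

**Definition 3.** For $0<\gamma\le\frac12$, let $\mathcal H_\gamma$ consist of the sets $\{f\le t\}$ and $\{f<t\}$ with $f\in\mathcal F$ and $\gamma\le t\le1-\gamma$. The *interior dimension* $d_\gamma$ is the VC-dimension of $\mathcal H_\gamma$.

Our main result is that $\epsilon_n$ is the exact order of the worst-case error, both for $c_D$ and for the best possible estimator. It tends to zero if and only if every $d_\gamma$ is finite.

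**Paper Outline**

Section 2 gives a lower bound for arbitrary estimators (Theorem 1) and motivates the witness complexity. Section 3 states the main result (Theorem 2) and its applications. Section 4 shows that the interior dimension alone cannot determine the rate. All proofs are in the appendix.

**Related Work**

The closest result is (1). Rossellini et al. (2025) study the same measure under the name cutoff calibration error, and prove an $O(n^{-1/2})$ estimation bound for a fixed classifier. Uniform convergence bounds for other notions of calibration appear in Shabat et al. (2020) and Futami and Nitanda (2025). Futami and Fujisawa (2026) give algorithm-dependent upper bounds for objectives that contain a maximization over witnesses. Like us, they compare the optimized values on two half samples. We know of no earlier characterization of the rate for every class.

For ordinary expectations, uniform convergence is characterized by the fat-shattering dimension (Alon et al., 1997), with optimal bounds due to Alon et al. (2026). That theory does not settle our problem. In Example 1 the calibration measure converges uniformly although the averages of the functions $u_{f,t}$ do not.

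Our proofs adapt several known ideas: the Maurey–Pisier interpolation (Pisier, 1986), Lindeberg replacement applied to a soft maximum (Chatterjee, 2005), and localization (Bartlett et al., 2005). The lower bound uses the classical no-free-lunch device of resampling points that the estimator has not seen.

## 2 The Witness Complexity: Motivation & Impossibility Result

### 2.1 Impossibility result for arbitrary estimators

An *estimator* is any rule that maps $D$ to a function $\hat c:\mathcal F\to\mathbb R$. A large interior dimension limits all such rules.

**Theorem 1.** There is a universal constant $C$ such that, for every $\mathcal F$, $n$, $\gamma$ and estimator $\hat c$, some finitely supported $P$ satisfies
$$\Pr\Big(\|c_P-\hat c\|>\tfrac1C\min\big\{\gamma,\sqrt{\gamma d_\gamma/n}\big\}\Big)>\tfrac1{300}.$$

The theorem needs no margin. The predictions on the two sides of a threshold may be arbitrarily close, and the threshold may change from one subset of the shattered set to the next.

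### 2.2 When $R_D(\mathcal H)$ is misleading

The lower bound weakens as $\gamma\to0$. The following example shows that it must.

**Example 1.** Let $\mathcal X=\mathbb N$ and
$$\mathcal F_1=\big\{\tfrac1k\mathbb 1_A:\ k\ge1,\ A\subseteq\{1,\dots,k\}\big\}.$$
The class $\mathcal H$ shatters every finite set, so $\sup_P\mathbb ER_D(\mathcal H)=\frac12$ for all $n$. Nevertheless, $\mathbb E\|c_P-c_D\|\lesssim n^{-1/2}$ for every $P$, by Theorem 2 and Claim 3 below.

### 2.3 The motivation of the witness complexity

If $g\in\mathcal W(P)$ is a witness of $f$, then
$$c_D(f)-c_P(f)\ge(D-P)g.\tag{2}$$
So the fluctuations of witnesses always show up in the error. Other intervals may fluctuate without affecting the supremum.

Witnesses are strongly constrained. If $t$ is a peak and $s$ is a valley under $Q$, then for all $t'$,
$$Q[y\mathbb 1_{t<f\le t'}]\le Q[f\mathbb 1_{t<f\le t'}],\qquad Q[y\mathbb 1_{f\le s}]\le Q[f\mathbb 1_{f\le s}].\tag{3}$$
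A threshold near $0$ therefore matters only if the region on one side of it has few positive labels, and such a region has small variance. This explains Example 1. The difficult part is the converse of (2), because the interval that attains $c_D(f)$ depends on $D$.

## 3 The Exact Rate of Uniform Convergence

### 3.1 The Main Result

**Theorem 2.** There is a universal constant $C$ with the following property. For any $\mathcal F$, $n\ge1$ and $0<\delta\le\frac1{300}$, let
$$\Delta=\min\Big\{1,\ W_n+\sqrt{\ln(1/\delta)/n}\Big\}.$$

1. For every $P$, we have $\mathbb E\|c_P-c_D\|\le C\epsilon_n$ and
$$\Pr(\|c_P-c_D\|>C\Delta)\le\delta.$$
2. For every estimator $\hat c$, there is a finitely supported $P$ with
$$\Pr(\|c_P-\hat c\|>\Delta/C)>\delta.$$

Consequently, for no class can a distribution-free bound improve on Theorem 2 by more than a constant factor, even with a different estimator.

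The bound (1) also adapts to an individual distribution. This feature survives when the extreme thresholds are discarded.

**Claim 1.** For every $P$ and $0<\gamma\le\frac12$,
$$\mathbb E\|c_P-c_D\|\lesssim\gamma+\mathbb ER_D(\mathcal H_\gamma)+n^{-1/2}.$$

Since $R_D(\mathcal H_\gamma)\le R_D(\mathcal H)$, letting $\gamma\to0$ and applying the bounded differences inequality recovers (1).

### 3.2 Applications of Theorem 2

#### 3.2.1 Deciding whether calibration can be verified

The witness complexity can be estimated from the interior dimension.

**Theorem 3.** For every $\mathcal F$ and $n$,
$$\sup_\gamma\min\Big\{\gamma,\sqrt{\frac{\gamma d_\gamma}n}\Big\}\ \lesssim\ \epsilon_n\ \lesssim\ \inf_{0<\alpha\le1/4}\Bigg\{\alpha+\sqrt{\frac1n\int_\alpha^{1/2}(d_\gamma+1)\ln\frac1\gamma\,d\gamma}\Bigg\}.$$
Moreover, the following are equivalent:

1. $\sup_P\mathbb E\|c_P-c_D\|\to0$ as $n\to\infty$.
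2. $\sup_P\mathbb E\|c_P-\hat c_n\|\to0$ for some sequence of estimators.
3. $d_\gamma<\infty$ for every $\gamma\in(0,\frac12]$.

#### 3.2.2 Implications for linear classifiers

Gao et al. observed that (1) is vacuous for high-dimensional SVMs with Platt scaling. We can now show that every estimator fails on this class, and that regularization does not help.

**Claim 2.** Let $\mathcal X$ be the unit ball of $\mathbb R^k$. Suppose that each $f\in\mathcal F$ is a monotone function of a linear form. Suppose also that, for some $B>0$, $\mathcal F$ contains $x\mapsto1/(1+e^{w\cdot x})$ for all $\|w\|_2\le B$. Then, whatever the value of $B$,
$$\Delta\asymp\min\Big\{1,\sqrt{(k+\ln(1/\delta))/n}\Big\}.$$

## 4 Behavior of the Rate on Two Classes

The two bounds in Theorem 3 differ by logarithmic factors. No function of the interior dimensions can close this gap. To see this, we compare Example 1 with the larger class
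$$\mathcal F_2=\big\{f:\mathbb N\to[0,1]\ :\ |\{f\ge p\}|\le1/p\text{ for all }p>0\big\}.$$

**Claim 3.** Both $\mathcal F_1$ and $\mathcal F_2$ have $d_\gamma=\lfloor1/\gamma\rfloor$. However, $\epsilon_n\asymp1/\sqrt n$ for $\mathcal F_1$, while $\epsilon_n\asymp\ln(n+1)/\sqrt n$ for $\mathcal F_2$.

The first class attains the lower bound of Theorem 3 and the second attains the upper bound. In the worst case, (1) is vacuous for both.

## 5 Conclusion

We determined the distribution-free rate of uniform convergence of the calibration measure for every hypothesis class. The rate is governed by the intervals that attain the measure, and the empirical measure is an optimal estimator up to a constant. Uniform convergence holds exactly when all interior dimensions are finite. We have not optimized the constants, and our lower bounds concern the worst distribution rather than each individual one.

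## Appendix

### Standard Facts and Conventions

We use the following facts (Ledoux and Talagrand, 1991; Boucheron et al., 2013). Suprema over $v$ run over a bounded subset of $\mathbb R^m$.

**(F1) Contraction and symmetrization.**

- $\mathbb E\sup_v\sum_i\sigma_ib_iv_i$ is nondecreasing in each $|b_i|$.
- $\mathbb E\sup_v|\sigma\cdot v|\le2\mathbb E\sup_v\sigma\cdot v+\sup_v\|v\|_2$.
- If the $\xi_i$ are independent and centered with $|\xi_i|\le K$, then $\mathbb E\sup_v|\xi\cdot v|\le2K\,\mathbb E\sup_v|\sigma\cdot v|$.
- $\mathbb E\sup_g|(D-P)g|\le2\mathbb E\sup_g|\frac1n\sum_i\sigma_ig(z_i)|$.

**(F2) Bounded differences.** Suppose a function of $m$ independent variables changes by at most $b$ when one variable changes. Then its variance is at most $mb^2/4$, and it exceeds its mean by more than $b\sqrt{m\ln(1/\delta)/2}$ with probability at most $\delta$.

**(F3) Talagrand's concentration inequality.** If $Z=\sup_v|\sigma\cdot v|$ and all $\|v\|_2\le L$, then $Z-\mathbb EZ$ is sub-Gaussian with parameter $O(L)$. Hence $\mathbb E|Z-\mathbb EZ|\lesssim L$, and $k$ such variables satisfy $\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+O(L\sqrt{\ln k})$.

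**(F4) VC classes.** A class of VC-dimension $d$ has at most $\sum_{j\le d}\binom mj$ traces on $m$ points (Sauer's lemma). This is at most $(em/d')^{d'}$ whenever $\max(d,1)\le d'\le m$. Let $B$ range over the members of the class and their pairwise differences. Haussler's (1995) packing bound and Dudley's integral give, for admissible weights and $0<p\le1$,
$$\mathbb E\sup_{B:\ \sum_ia_i\mathbb 1_B(x_i)\le p}\Big|\sum_i\sigma_ia_i\mathbb 1_B(x_i)\Big|\lesssim\sqrt{\frac{p(d+1)\ln(e/p)}n}.$$

**(F5) A single classifier.** Fix $f$, and let the $\xi_i$ be independent and centered with variance $O(1)$. Sorting the points by $f$ and applying Doob's inequality gives $\mathbb E\sup_t|\frac1m\sum_{i\le m}\xi_iu_{f,t}(z_i)|\lesssim m^{-1/2}$. By (F1), $\mathbb E|c_D(f)-c_P(f)|\lesssim n^{-1/2}$.

We also record three elementary observations.

*Scaling.* Let $Q$ have finite support and mass at most $K$. If $\sum_ia_i\delta_{z_i}\le Q$ and $0\le a_i\le K/n$, then
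$$\mathbb E\sup_{g\in\mathcal W(Q)}\Big|\sum_i\sigma_ia_ig(z_i)\Big|\le2K\epsilon_n.\tag{4}$$
To see this, cut the rest of $Q$ into point masses of size at most $K/n$, append them to the list, and divide by $K$. The weights become admissible and the witnesses do not change. Then (F1) removes the appended terms and inserts the absolute value.

*Reflection.* Replace $(f,y)$ by $(1-f,1-y)$, and let $\bar u_{f,t}$ be the resulting version of $u_{f,t}$. Then
$$\bar u_{f,t}+(y-f)=(y-f)\mathbb 1_{f<1-t}.$$
On a finite set, the functions $u_{f,t}$ with $t\in\mathbb R$ are therefore exactly the functions $u_{f,t}$ and $\bar u_{f,t}+(y-f)$ with $t\le\frac12$. Peaks correspond to peaks and valleys to valleys. Reflection preserves the calibration measure, $W_n$ and $d_\gamma$.

*Mixtures.* For $0<p\le q$,
$$\frac{\mathbb 1_{f\le q}}{\max(f,p)}=\frac{\mathbb 1_{f\le q}}q+\int_p^q\mathbb 1_{f\le r}\,\frac{dr}{r^2}.\tag{5}$$
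This is a nonnegative mixture of the indicators $\mathbb 1_{f\le r}$, $r\in[p,q]$, with total weight $1/p$.

### Proof of Theorem 1

The theorem follows from the next two lemmas with $\delta=\frac1{300}$.

**Lemma 1.** Let $\delta\le\frac1{300}$. If $\Pr(\|c_P-\hat c\|>\eta)\le\delta$ for every finitely supported $P$, then $\Delta\lesssim\eta$.

*Proof.* **Step 1: the confidence term.** Fix $f$ and $x$. By reflection, assume $f(x)\ge\frac12$. Put $h=\frac14\min\{1,\sqrt{\ln(1/\delta)/n}\}$. Consider two distributions with feature $x$ and label means $\frac12-h$ and $\frac12$. Their calibration measures at $f$ differ by $h$, and their KL divergence is at most $4h^2$.

By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test between them sum to at least $\frac12e^{-4nh^2}\ge\frac12\delta^{1/4}>2\delta$. Hence $2\eta\ge h$, and in particular $n^{-1/2}\lesssim\eta$. It remains to show $W_n\lesssim\eta$. Since $W_n\le1$, we may assume $n\ge2$.

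**Step 2: the empirical measure is stable.** Fix $P$ and independent datasets $D,D'$. Let $D^T$ be $D$ with the entries indexed by $T$ taken from $D'$. The probability $\pi_k=\Pr(\|c_D-c_{D^T}\|>2\eta)$ depends only on $k=|T|$. Fix $k\le\lceil n/8\rceil$.

Draw a list $I$ of $n$ independent uniform indices. The number of indices missed by $I$ has mean $n(1-1/n)^n\ge n/4$, so it is at least $n/8$ with probability at least $\frac18$. On this event let $T$ be the first $k$ missed indices. Otherwise let $T=\emptyset$.

The pairs $(D,I)$ and $(D^T,I)$ have the same law and select the same subsample. Given $D$, this subsample is i.i.d. from the empirical measure of $D$. So, except with probability $2\delta$, the output of the estimator on it is within $\eta$ of both $c_D$ and $c_{D^T}$. Since $I$ is independent of $(D,D')$, we get $\pi_k/8\le2\delta$.

Passing from $D$ to $D'$ in eight blocks gives $\Pr(\|c_D-c_{D'}\|>16\eta)\le128\delta<\frac12$. By (F2) and Chebyshev's inequality, $\mathbb E\|c_D-c_{D'}\|\lesssim\eta$. Jensen's inequality and (F5) give
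$$\mathbb E\|c_D-c_P\|\le\mathbb E\|c_D-c_{D'}\|+O(n^{-1/2}),\tag{6}$$
so $\mathbb E\|c_D-c_P\|\lesssim\eta$.

**Step 3: witnesses.** Take a nonzero $Q=\sum_ia_i\delta_{z_i}$ with admissible weights, and normalize it to a distribution $P$. By (2), $\mathbb E\sup_{g\in\mathcal W(Q)}(D-P)g\lesssim\eta$. Replacing the sample size by a Poisson variable of mean $n$ costs at most $n^{-1/2}$. Thus
$$\mathbb E\sup_{g\in\mathcal W(Q)}\frac1n\sum_i(N_i-\lambda_i)g(z_i)\lesssim\eta,$$
where the $N_i$ are independent Poisson variables with means $\lambda_i\ge na_i$.

Generate $N_i$ as the quantile transform of a uniform variable $U_i$, and let $\sigma_i=\operatorname{sign}(U_i-\frac12)$. Then $\mathbb E[N_i-\lambda_i\mid\sigma_i]=\sigma_ib_i$, where $b_i=\min_p\mathbb E|N_i-p|$. Adding an independent variable cannot decrease this minimum, so $b_i$ is nondecreasing in $\lambda_i$. It equals $\lambda_i$ when $\lambda_i\le\frac12$. Hence $b_i\ge na_i/2$. Jensen's inequality and (F1) now give $\mathbb E\sup_g\sum_i\sigma_ia_ig(z_i)\lesssim\eta$. ∎

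**Lemma 2.** For every $\gamma$, $\min\{\gamma,\sqrt{\gamma d_\gamma/n}\}\lesssim\epsilon_n$.

*Proof.* Let $\mathcal H_\gamma$ shatter a set $S$ of finite size $d$. It suffices to prove the bound with $d$ in place of $d_\gamma$. Since $\epsilon_n\ge n^{-1/2}$, we may assume that $d$ exceeds a large constant.

For each nonempty proper subset $A\subset S$, choose a classifier $f_A$ and a threshold that cut out $A$. After reflecting if necessary, at least half of these thresholds are at most $\frac12$. For those sets,
$$\max_Af_A\le\tfrac12,\qquad\min_{S\setminus A}f_A\ge\gamma,\qquad\max_Af_A<\min_{S\setminus A}f_A.$$
At least $(2^d-2)/(2d^2)$ of them share both a point $x'\in A$ and a minimizer $x''$ of $f_A$ on $S\setminus A$. Since $\sum_{j\le d/4}\binom dj\le2^{0.82d}$, this subfamily shatters a set $S'$ with $|S'|\ge d/4$. Define
$$Q=2\delta_{(x',1)}+\delta_{(x'',0)}+\frac\gamma d\sum_{x\in S}\delta_{(x,1)}.$$

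For $A$ in the subfamily, the residual curve of $f_A$ increases across $A$ to a value of at least $1$. Every later value differs from this one by an amount in $[-1,0]$, because $f_A(x'')\ge\gamma$. So $\max_Af_A$ is a peak and $-1$ is a valley. The corresponding witness equals $(y-f_A)\mathbb 1_A$ on the support of $Q$.

For each $x\in S'$, split the mass $\gamma/d$ at $(x,1)$ into $k=\lceil\gamma n/d\rceil$ equal pieces, and let $\Sigma_x$ be the sum of their signs. Choose $A$ with $A\cap S'=\{x:\Sigma_x>0\}$. By (4),
$$\epsilon_n\gtrsim\frac\gamma{2dk}\sum_{x\in S'}\mathbb E\max(\Sigma_x,0)\gtrsim\frac\gamma{\sqrt k}\gtrsim\min\{\gamma,\sqrt{\gamma d/n}\}.\qquad∎$$

### Proof of Theorem 2

Part 2 follows from Lemma 1. For part 1, by (F2) it suffices to prove the bound in expectation.

We will view a dataset as a reweighting of $2n$ points with weights $0$ and $2$. An interpolation argument controls random weights in terms of witnesses, provided that the weights stay away from zero. Lemmas 3–6 allow us to pass from the first kind of weights to the second.

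Let $\epsilon=K\epsilon_n$ for a large universal constant $K$. We may assume $\epsilon\le\frac14$, since $\|c_P-c_D\|\le1$. By Lemma 2,
$$\gamma(d_\gamma+1)\le n\epsilon^2\quad\text{for all }\gamma\in[\epsilon,\tfrac12].\tag{7}$$

**Lemma 3.** Let $\epsilon\le\frac14$ be any positive number satisfying (7). Let $h$ range over the functions $y-f$ and $f\mathbb 1_{f\le t}$, with $f\in\mathcal F$ and $t\le\frac12$. Then $\mathbb E\sup_h|\sum_i\sigma_ia_ih(z_i)|\lesssim\epsilon$ for all admissible weights.

*Proof.* Let $V_r=\sup_{B\in\mathcal H_r}|\sum_i\sigma_ia_i\mathbb 1_B(x_i)|$. Always $V_r\le1$, and (F4) gives $\mathbb EV_r\lesssim\epsilon/\sqrt r$ for $r\ge\epsilon$. Hence $\int_0^{1/2}\mathbb EV_r\,dr\lesssim\epsilon$. For $t\ge0$,
$$f\mathbb 1_{f\le t}=\int_0^t(\mathbb 1_{f\le t}-\mathbb 1_{f\le r})\,dr,\qquad y-f=y-1+\int_0^1\mathbb 1_{f\le r}\,dr.$$
Each integral contributes at most $2\int_0^{1/2}V_r\,dr$. The function $y-1$ contributes at most $n^{-1/2}\lesssim\epsilon$ in expectation. ∎

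**Lemma 4.** Let $Q$ have finite support and mass at most $5$, and let $\sum_ia_i\delta_{z_i}\le Q$ with admissible weights. Fix a point $x_*$. Let $(f,t)$ range over the pairs such that $f(x_*)\le f$ on the support of $Q$ and $t\le\frac12$ is a peak or a valley of $f$. Then
$$\mathbb E\sup_{f,t}\Big|\sum_i\sigma_ia_iy_i\mathbb 1_{f(x_i)\le t}\Big|\lesssim\epsilon.$$

*Proof.* By Lemma 3, we may replace $y\mathbb 1_{f\le t}$ by $u_{f,t}$. If $f(x_*)>\frac12$, this function vanishes on the support of $Q$. So assume $f(x_*)\le\frac12$.

Let $Q'=Q+10\delta_{(x_*,1)}$. The residual curve under $Q'$ is zero below $f(x_*)$. From $f(x_*)$ on, it is the curve under $Q$ raised by a constant that is at least $5$. It is therefore nonnegative, and $-1$ is a valley. Every peak $p\ge f(x_*)$ under $Q$ remains a peak under $Q'$.

Thus, on the support of $Q$, every peak $p$ gives $u_{f,p}\in\mathcal W(Q')\cup\{0\}$. Every valley $s$ gives $u_{f,s}=u_{f,p}-g$ with $g\in\mathcal W(Q)$. Apply (4) to $Q$ and to $Q'$. ∎

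For the rest of the proof, fix $\gamma=\sqrt\epsilon$, $m=2n$ and points $z_1,\dots,z_m$. Write $f_i=f(x_i)$. Suppressing the dependence on $f$, define
$$N_w(t)=\frac1m\sum_iw_iy_i\mathbb 1_{f_i\le t},\qquad M(t)=\frac1m\sum_if_i\mathbb 1_{f_i\le t},$$
$$\rho(t)=1+\frac1m\sum_{t<f_i\le1/2}\frac{y_i}{f_i},\qquad\rho^*(s)=1+\frac{N_{\mathbf 1}(s)}s.$$
In Lemmas 5 and 6, $w$ has independent coordinates in $[0,17]$ with mean $1$, and $\xi=w-\mathbf 1$. The next lemma controls the thresholds below $\gamma$ by constructing measures under which they are peaks or valleys.

**Lemma 5.** Let $Z$ be the supremum, over $f\in\mathcal F$, of the ratios
$$\frac{|N_\xi(t')-N_\xi(t)|}{\rho(t)}\quad(\epsilon\le t\le t'\le\gamma),\qquad\frac{|N_\xi(s)|}{\rho^*(s)}\quad(s\in[\epsilon,\gamma]\cap\{f_1,\dots,f_m\}).$$
Then $\mathbb EZ^2\lesssim\epsilon^2$.

*Proof.* By (F2), it suffices to bound $\mathbb EZ$. By (F1), we may take $\xi=\sigma$. We divide the ratios into types and bound each type separately.

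Consider a ratio of the first kind, and let $\kappa=\lceil\rho(t)\rceil$. For $j\ge1$, define the shell
$$\{i:\ y_i=1,\ f_i>t,\ 2^{-j}<f_i\le2^{1-j}\}.$$
Let $k_j$ be its size. If it is nonempty, let $x^j$ be a point of the shell at which $f$ is smallest. Put
$$Q=\frac1{\kappa m}\Big(\sum_{i:y_i=1}\delta_{z_i}+\sum_j2^jk_j\,\delta_{(x^j,0)}\Big).$$
Since $2k_1\le2m$ and $\sum_{j\ge2}2^jk_j\le2m\rho(t)$, this measure has mass at most $5$.

The threshold $t$ is a peak under $Q$. Up to $t$, all labels are positive, so the curve is nondecreasing. If an interval $(t,t'']$ contains a prediction from shell $j$, then it contains $f(x^j)$. The negative label at $x^j$ contributes $-2^jk_jf(x^j)\le-k_j$ before normalization, which outweighs the whole shell.

The same construction with the same $\kappa$ works for $t'$, because $\rho(t')\le\rho(t)$. The *type* of the ratio records $\kappa$, a sample point $x_*$ that minimizes $f$, and the lists $(k_j,x^j)_j$ for $t$ and for $t'$. It determines both measures. Apply Lemma 4 to each of them with $a_i=y_i/(\kappa m)$. Since $\kappa\le2\rho(t)$, the supremum over one type has mean $O(\epsilon)$.

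For a ratio of the second kind, let $s=f_l$ and $\kappa=\lceil\rho^*(s)\rceil$. Put
$$Q=\delta_{(x_l,0)}+\frac1{\kappa m}\sum_{i:y_i=1}\delta_{z_i}.$$
The residual curve is nonnegative before $s$, is at most $N_{\mathbf 1}(s)/\kappa-s\le0$ at $s$, and is nondecreasing afterwards. So $s$ is a valley. With the type $(\kappa,x_*,l)$, Lemma 4 again gives mean $O(\epsilon)$.

It remains to combine the types. Only shells with $j=O(\ln(1/\epsilon))$ can be nonempty, and $\kappa\le2+1/\epsilon\le m+2$. So the logarithm of the number of types is $O(\ln(1/\epsilon)\ln(m+1))$. Moreover,
$$N_{\mathbf 1}(t')-N_{\mathbf 1}(t)\le\gamma\rho(t),\qquad N_{\mathbf 1}(s)\le\gamma\rho^*(s).$$
Hence every ratio has the form $|\sigma\cdot v|$ with $\|v\|_2^2\le\gamma/m$. By (F3),
$$\mathbb EZ\lesssim\epsilon+\sqrt{\sqrt\epsilon\,\ln(1/\epsilon)\ln(m+1)/m}\lesssim\epsilon.$$
The last step uses $\ln(m+1)\le\ln(3n\epsilon^2)+2\ln(1/\epsilon)$, together with $n\epsilon^2\ge1$ and $\sqrt\epsilon\ln^2(1/\epsilon)\lesssim1$. ∎

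Let $Q_w=\frac1m\sum_iw_i\delta_{z_i}$, and define
$$F_f(w)=c_{Q_w}(f),\qquad\Phi(w)=\sup_f[F_f(w)-F_f(\mathbf 1)].$$

**Lemma 6.** There is a function $\tilde\Phi(w)=\max_{v\in V}(b_v+w\cdot v/m)$, not depending on the law of $w$, such that $V\subseteq\{0,\pm1\}^m$, $\ln|V|\lesssim n\epsilon$ and $\mathbb E|\Phi(w)-\tilde\Phi(w)|\lesssim\epsilon$.

*Proof.* Let $A=\max_{t\le1/2}Q_wu_{f,t}$ and $B=\max_{s\le1/2}(-Q_wu_{f,s})$. Let $\bar A,\bar B$ be their reflected versions, and let $T=Q_w(y-f)$. Then
$$F_f(w)=\max\{A,\bar A+T\}+\max\{B,\bar B-T\}.$$
To define $\tilde\Phi$, replace $T$ by its value at $w=\mathbf 1$, and replace $A$ and $B$ by
$$\tilde A=\max_{t\le1/2}\big[N_{\mathbf 1}(t)-M(t)+N_\xi(\max(t,\gamma))\big],$$
$$\tilde B=\max_{s\le1/2}\big[M(s)-N_{\mathbf 1}(s)-N_\xi(s)\mathbb 1_{s>\gamma}\big].$$
Treat $\bar A$ and $\bar B$ in the same way.

Each slope $v$ of $\tilde\Phi$ is the difference of two $0$–$1$ vectors. It is determined by two traces of $\mathcal H_\gamma$ and $O(1)$ further choices. By (7), $d_\gamma+1\le n\epsilon^{3/2}$. So (F4) gives
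$$\ln|V|\lesssim n\epsilon^{3/2}\ln(2e\epsilon^{-3/2})\lesssim n\epsilon.$$

By Lemma 3 and (F1), replacing $T$ causes an error whose supremum over $f$ has mean $O(\epsilon)$. The same holds for replacing $Q_wu_{f,t}$ by $N_w(t)-M(t)$ in $A$ and $B$. We make this replacement and compare the results with $\tilde A$ and $\tilde B$.

*Comparison for $A$.* The two objectives agree for $t\ge\gamma$, and differ by $N_\xi(\gamma)-N_\xi(t)$ for $t<\gamma$. Up to a term that does not depend on $t$, each has the form $N_{w'}(t)-M(t)$. Here $w'$ is either $w$, or $w$ with the coordinates where $f_i\le\gamma$ reset to $1$. Set
$$\tau=\max(\epsilon,2Z),\qquad Z'=\sup_{f,\ \gamma\le t'\le1/2}|N_\xi(t')-N_\xi(\gamma)|.$$

Let $t_0$ maximize one of the objectives, and let $t=\max(t_0,\min(\tau,\gamma))$. Moving from $t_0$ to $t$ lowers that objective by at most $M(t)-M(t_0)\le\tau$. If $t\ge\gamma$, the two objectives agree at $t$.

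Otherwise $\tau\le t<\gamma$. Maximality of $t_0$ gives $\sum_{t_0<f_i\le r}(w_i'y_i-f_i)\le0$ for all $r\in[t,\frac12]$. By (5),
$$\frac1m\sum_{t<f_i\le1/2}\frac{w_i'y_i}{f_i}\le1.$$
We bound the effect of replacing $w'$ by $\mathbf 1$ by applying (5) separately on $(t,\gamma]$ and on $(\gamma,\frac12]$. This gives
$$\rho(t)\le2+Z\rho(t)/t+Z'/\gamma.$$
Since $t\ge2Z$, we get $\rho(t)\le4+2Z'/\gamma$. The objectives differ at $t$ by at most $Z\rho(t)$. As $t_0$ could maximize either objective,
$$|A-\tilde A|\le\tau+Z(4+2Z'/\gamma)\quad\text{for every }f.$$
By (F1), (F2), (F4) and (7), $\mathbb EZ'^2\lesssim\epsilon^2/\gamma\le\gamma^2$. Lemma 5 and the Cauchy–Schwarz inequality show that the right side has mean $O(\epsilon)$.

*Comparison for $B$.* Both maxima are nonnegative. Suppose one of them exceeds $\tau$ and is attained at $s$. If $s>\gamma$, the objectives agree at $s$. Otherwise, lower $s$ to the largest $f_i\le s$, which changes neither objective. The maximum is at most $M(s)\le s$, so $s>\tau$. Its positivity gives $N_{\mathbf 1}(s)\le s+|N_\xi(s)|$. Hence $\rho^*(s)\le2+Z\rho^*(s)/s$, so $\rho^*(s)\le4$ and $|N_\xi(s)|\le4Z$. In all cases, $|B-\tilde B|\le\tau+4Z$.

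The same bounds hold for the reflected class, which proves the lemma. ∎

We now finish the proof in three steps.

**Step 1: reduction to weights.** Draw $z_1,\dots,z_m$ i.i.d. from $P$, and split them according to the signs $\sigma_i$. Move $|\sum_i\sigma_i|/2$ indices from the larger part to the smaller, by a rule that depends only on $\sigma$. This produces independent datasets $D,D'$ of size $n$. Therefore
$$\mathbb E\|c_D-c_{D'}\|\le\mathbb E\sup_f|F_f(\mathbf 1+\sigma)-F_f(\mathbf 1-\sigma)|+O(n^{-1/2}).$$
Convexity gives $F_f(\mathbf 1+\sigma)+F_f(\mathbf 1-\sigma)\ge2F_f(\mathbf 1)$. So the supremum is at most $2\max\{\Phi(\mathbf 1+\sigma),\Phi(\mathbf 1-\sigma)\}$. By (F2), the mean of this maximum over $\sigma$ is at most $\mathbb E_\sigma\Phi(\mathbf 1+\sigma)+O(n^{-1/2})$. In view of (6), it suffices to prove $\mathbb E\Phi(\mathbf 1+\sigma)\lesssim\epsilon$ for fixed points.

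**Step 2: moving the weights away from zero.** Let $\omega(\theta)=\frac12+16|\theta|^{31}$ on $[-1,1]$, extended with period $2$. Let $\omega_i=\omega(\theta_i)$, with the $\theta_i$ independent and uniform on $[-1,1]$. These weights lie in $[\frac12,17]$, have mean $1$, and have variance $\frac{256}{63}-\frac14>3$. With $\beta=\frac1{64}$, define
$$\Psi(w)=\frac1{\beta m}\ln\sum_{v\in V}\exp\big(\beta(mb_v+w\cdot v)\big).$$
By Lemma 6, $0\le\Psi-\tilde\Phi\le\ln|V|/(\beta m)\lesssim\epsilon$.

Let $\psi$ be $\Psi$ as a function of coordinate $i$ alone. Under the distribution on $V$ proportional to the summands,
$$\psi''=\frac\beta m\operatorname{Var}(v_i),\qquad\psi'''=\frac{\beta^2}m\mathbb E(v_i-\mathbb Ev_i)^3.$$
So $|\psi'''|\le2\beta\psi''$, and on $[0,17]$ the function $\psi''$ stays within a factor $e^{1/2}$ of $\psi''(1)$. Taylor's theorem gives
$$\mathbb E\psi(1+\sigma_i)-\psi(1)\le\tfrac12e^{1/2}\psi''(1)\le\tfrac32e^{-1/2}\psi''(1)\le\mathbb E\psi(\omega_i)-\psi(1).$$
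Replacing the coordinates one at a time yields $\mathbb E\Psi(\mathbf 1+\sigma)\le\mathbb E\Psi(\omega)$. Applying Lemma 6 to both laws, we obtain
$$\mathbb E\Phi(\mathbf 1+\sigma)\le\mathbb E\Phi(\omega)+O(\epsilon).$$

**Step 3: interpolation.** Let $H_f(\theta)=F_f(\omega(\theta_1),\dots,\omega(\theta_m))$. This family is separable in the uniform norm, so by monotone convergence we may assume that $\mathcal F$ is finite.

Let $\zeta$ be an independent copy of $\theta$. Modulo $2$, the vector $\theta+\zeta$ is uniform and independent of $\theta$. For each fixed $r$, the vector $\theta+r\zeta$ is uniform modulo $2$ and independent of $\zeta$. Since $H_f$ is Lipschitz,
$$\begin{aligned}\mathbb E\sup_f[H_f(\theta)-\mathbb EH_f]&\le\mathbb E\sup_f[H_f(\theta+\zeta)-H_f(\theta)]\\&\le\int_0^1\mathbb E\sup_f\zeta\cdot\nabla H_f(\theta+r\zeta)\,dr\\&=\mathbb E\sup_f\zeta\cdot\nabla H_f(\theta).\end{aligned}$$

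The function $F_f$ is a maximum of finitely many linear functions, and $\omega$ has a density. So $F_f$ is almost surely differentiable at $\omega$, with gradient $(g(z_i)/m)_i$ for a witness $g\in\mathcal W(Q_\omega)$. Thus
$$\zeta\cdot\nabla H_f(\theta)=\frac1m\sum_i\zeta_i\,\omega'(\theta_i)\,g(z_i).$$
The $\zeta_i$ are symmetric, and $|\zeta_i\omega'(\theta_i)|\le496\le992\,\omega_i$. Condition on $\theta$ and on the $|\zeta_i|$. Then (F1) and (4), with $K=17$ and $a_i=\omega_i/m$, bound the expected supremum by $O(\epsilon_n)$.

Finally, (F5) gives $\mathbb EH_f\le F_f(\mathbf 1)+O(n^{-1/2})$ for each $f$. Hence $\mathbb E\Phi(\omega)\lesssim\epsilon$, as required. ∎

### Proof of Theorem 3

The lower bound is Lemma 2. Once the upper bound is proved, the equivalence follows from Theorems 1 and 2.

Fix $\alpha$, let $\Lambda$ be the integral in the statement, and put $\epsilon=2\alpha+\sqrt{3\Lambda/n}$. We may assume $\epsilon\le\frac14$. The dimension $d_\gamma$ is nonincreasing in $\gamma$. Integrating over $[\gamma/2,\gamma]$ therefore shows that (7) holds. In particular, $n^{-1/2}\lesssim\epsilon$.

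Let $j\ge2$ range over the integers with $\gamma_j=2^{-j}\ge\epsilon$. Define
$$\Lambda_j=j\gamma_j(d_{\gamma_j}+1),\qquad\beta_j=\Lambda_j/\Lambda+\sqrt{\gamma_j}.$$
The same integration gives $\sum_j\Lambda_j\le3\Lambda$, so $\sum_j\beta_j\le5$.

Fix $Q=\sum_ia_i\delta_{z_i}$ with admissible weights. For $B\subseteq\mathcal X$, let
$$q(B)=\sum_ia_iy_i\mathbb 1_B(x_i),\qquad X(B)=\sum_i\sigma_ia_iy_i\mathbb 1_B(x_i).$$
By reflection and Lemma 3, it suffices to bound the expected supremum of $|X(\{f\le t\})|$ over peaks and valleys $t\le\frac12$. Let
$$Z_j=\sup_B\frac{|X(B)|}{q(B)/\gamma_j+\beta_j},$$
where $B$ ranges over the members of $\mathcal H_{\gamma_j}$ and their differences.

Group the sets by the least $k\ge0$ with $q(B)\le2^k\gamma_j\beta_j$. Since $\gamma_j\beta_j\ge2^{-3j/2}$, (F4) gives
$$\mathbb EZ_j\lesssim\sum_{k\ge0}\frac{\sqrt{2^k\beta_j\Lambda_j/n}}{2^k\beta_j}\lesssim\sqrt{\Lambda/n}.$$
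The coefficient vectors defining $Z_j$ have squared norm at most $\gamma_j/(n\beta_j)\le\sqrt{\gamma_j}/n$. By (F3), $Z_*=\max_jZ_j$ satisfies
$$\mathbb EZ_*\le\max_j\mathbb EZ_j+\sum_j\mathbb E|Z_j-\mathbb EZ_j|\lesssim\epsilon.$$

Let $s\le\frac12$ be a valley. If $s\le2\epsilon$, then (3) gives $|X(\{f\le s\})|\le2\epsilon$. Otherwise $s\in(\gamma_j,2\gamma_j]$ for some $j$. Then $q(\{f\le s\})\le2\gamma_j$, so $|X(\{f\le s\})|\le7Z_*$.

Let $t\le\frac12$ be a peak. Split $\{t<f\le\frac12\}$ into the shells $B_j=\{\max(t,\gamma_j)<f\le2\gamma_j\}$ and a remainder on which $f<2\epsilon$. By (3), the remainder has $q$-mass at most $2\epsilon$. By (3) and (5),
$$\sum_j\frac{q(B_j)}{2\gamma_j}\le Q\Big[\frac{y\,\mathbb 1_{t<f\le1/2}}{\max(f,\epsilon)}\Big]\le1.$$
Hence $|X(\{t<f\le\frac12\})|\le2\epsilon+7Z_*$. Since also $|X(\{f\le\frac12\})|\le9Z_2$, we conclude that $W_n\lesssim\epsilon$. ∎

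### Proof of Claim 1

Under any probability measure, the residual curve falls by at most $\gamma$ over thresholds up to $\gamma$. It rises by at most $\gamma$ over thresholds from $1-\gamma$ on. In the definition of the calibration measure, restrict $t$ to $[\gamma,1-\gamma]$ and $s$ to $[\gamma,1-\gamma]\cup\{-1,1\}$. This changes each of $c_P(f)$ and $c_D(f)$ by at most $2\gamma$.

We have $u_{f,-1}=0$, and for $0\le t\le1$,
$$u_{f,t}=y\mathbb 1_{f\le t}-t\mathbb 1_{f\le t}+\int_0^t\mathbb 1_{f\le r}\,dr.$$
Discarding $r\notin[\gamma,1-\gamma]$ changes this function by at most $2\gamma$. By (F1), each remaining term has expected uniform deviation $O(\mathbb ER_D(\mathcal H_\gamma)+n^{-1/2})$. ∎

### Proof of Claim 2

Every set in $\mathcal H_\gamma$ is the trace of a halfspace, so $d_\gamma\le k+1$. The vectors $w\in\{\pm B/\sqrt k\}^k$ shatter the standard basis at threshold $\frac12$, so $d_{1/2}\ge k$. Theorem 3 gives $\epsilon_n\asymp\min\{1,\sqrt{k/n}\}$. ∎

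### Proof of Claim 3

A set shattered by $\mathcal H_\gamma$ lies inside some $\{f\ge\gamma\}$, so it has at most $1/\gamma$ points. Conversely, $\mathcal F_1\subseteq\mathcal F_2$ shatters $\{1,\dots,\lfloor1/\gamma\rfloor\}$ through the sets $\{f<\gamma\}$.

*The class $\mathcal F_1$.* Fix $Q$ with admissible weights. For $f=\frac1k\mathbb 1_A$, the function $u_{f,t}$ is $0$, $y-f$ or $y-y\mathbb 1_A$. Consider the last case. By (3), the function vanishes on the support of $Q$ if $t$ is a valley, and $Q[y\mathbb 1_A]\le1/k$ if $t$ is a peak.

Apart from the fixed function $y$, we must therefore control at most $2^{k+1}$ sums $\sum_i\sigma_ia_ih(z_i)$ for each $k$. Each has $\sum_ia_i^2h(z_i)^2\le1/(kn)$. By Hoeffding's inequality, the probability that any of them exceeds $\lambda/\sqrt n$ in absolute value is at most $\sum_k2^{k+2}e^{-k\lambda^2/2}$. Integrating over $\lambda\ge2$ gives $W_n\lesssim n^{-1/2}$.

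*The class $\mathcal F_2$.* The upper bound is Theorem 3 with $\alpha=1/(4\sqrt n)$. For the lower bound, assume $n\ge16$ and let $J=\lfloor\frac14\log_2n\rfloor$. Build $Q$ from the following distinct points, for each level $j=1,\dots,J$:

- one point with label $0$ and mass $8/J$;
- $2^j$ groups of $2^j$ points, each point with label $1$ and mass $4^{-j}/J$.

The total mass is $9$. Select one point from every group. Let $f=2^{-j-3}$ on the selected points and the negative point of level $j$, and let $f=0$ elsewhere. At most $2^{j+2}$ points have $f\ge2^{-j-3}$, so $f\in\mathcal F_2$.

The residual curve is at least $\frac12$ at $t=0$, and level $j$ then lowers it by $2^{-2j-3}/J$. So $0$ is a peak and $-1$ is a valley. Hence $y\mathbb 1_{f=0}$ is a witness for every selection.

Split each positive point of level $j$ into $k_j=\lceil n4^{-j}/J\rceil\ge j$ equal pieces. Their weights lie in $[\frac1{2n},\frac1n]$. In each group, select the point whose signs have the smallest sum. We use the standard fact that the maximum of $2^j$ independent sums of $k\ge j$ signs has mean $\gtrsim\sqrt{jk}$. By (4),
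$$\epsilon_n\gtrsim\sum_{j=1}^J\frac{2^j\sqrt{jk_j}}n\ge\sum_{j=1}^J\sqrt{\frac j{Jn}}\gtrsim\frac J{\sqrt n}.\qquad∎$$
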